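# CLASSIFYING SUBSPACES WITH TWO-LAYER RELU NETWORKS: REALIGNMENT IN HIGHER DIMENSION, AT ANY SCALE AND CLASS BALANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work shows that a two-layer ReLU network trained on two lines or two hyperplanes selects normals to the class supports, may leave them, and then recovers them. Those theorems require small initialization and balanced classes, and leave intermediate dimensions open. We address all three restrictions for subspaces that meet only at the origin. We first prove early alignment for arbitrary dimensions, principal angles and class distributions, under one balance condition. For two lines, we prove realignment at every initialization scale and every class balance, show that it takes finite time, and compute the limiting classifier. For $k$-dimensional subspaces with nearly equal principal angles and nearly spherical densities, we show that sufficiently wide finite networks realign in finite time, again at any scale and balance. Their loss decays as $t^{-k/(k+1)}$, and they approximate a weighted nearest-subspace classifier. The only neurons that can fail to realign are those that become permanently orthogonal to their own class, and their output on the data vanishes.

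## 1 INTRODUCTION

When each class lies in a linear subspace, the distance to a class support is a natural feature. It vanishes on that class however the data are distributed there. Whether training finds such features is a basic test for a theory of feature learning.

Anonymous (2026), hereafter ADR, answer this question for two lines and for two hyperplanes. Following the early-alignment literature (Maennel et al., 2018; Min et al., 2024; Boursier & Flammarion, 2025), they use small initialization and a moment-balance condition to place every neuron on a normal to the opposite class. They then prove that the neurons return to these normals after fitting.

This leaves two questions. Does recovery of the normals depend on the early phase? And what happens in intermediate dimension, where the normals form a space and no finite network represents the distance exactly? ADR study the second question experimentally and list it as open. In the models below, the answer is:

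> *The fitting phase creates the balance that alignment needs. Neurons therefore reach the **normal spaces** in finite time, even if there was no early alignment.*

Our contributions are:

1. We prove early alignment for any two subspaces with trivial intersection. For lines, our hypothesis is exactly that of ADR.
2. We remove small initialization and class balance from the fitting statement of ADR's two-line theorem, and strengthen asymptotic realignment to finite-time realignment.
3. We prove realignment and the loss rate in every dimension $k\ge2$, for an open set of geometries containing all equiangular pairs.

**Notation.** $P_V$ is the orthogonal projection onto $V$, $\hat z=z/\|z\|$, and $\sigma(a)=\max(a,0)$. We write $c_\theta=\cos\theta$ and $s_\theta=\sin\theta$. The symbol $\operatorname{av}$ denotes the average over $\xi\in\mathbb S^{k-1}$, and $\beta_k=\operatorname{av}\sigma(\xi_1)$. Constants $C$ may change from line to line.

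## 2 SETUP AND DATA GEOMETRY

**Data models.** The label $Y$ equals $c\in\{+,-\}$ with probability $\pi_c>0$. The input satisfies $X\in S_Y\subset\mathbb R^d$ and $\mathbb E e^{b\|X\|}<\infty$ for all $b$. We assume $S_+\cap S_-=\{0\}$ and put
$$P_c=P_{S_c},\qquad U=S_+\oplus S_-,\qquad N_c=U\cap S_{-c}^\perp .$$
We call $N_c$ the *normal space* for neurons of sign $c$. The fitting results concern two models.

- **Two lines.** Here $S_c=\mathbb Ru_c$ for unit vectors with $\langle u_+,u_-\rangle=c_\theta$ and $\theta\in(0,\pi/2]$. The law has finitely many atoms, all nonzero, and charges each ray $\mathbb R_+\tau u_c$, $\tau=\pm$. Let $d_c^\tau$ be the smallest radius on that ray. The unit normals are $\nu_c^\tau=\tau(u_c-c_\theta u_{-c})/s_\theta$.
- **Two $k$-planes.** On class $c$, $X=B_cZ_c$, where $B_c\in\mathbb R^{d\times k}$ is injective with range $S_c$. The vector $Z_c$ has a Lipschitz density $\varphi_c$ with $\varphi_c(0)>0$, for example a Gaussian. The pair $B=(B_+,B_-)$ is *equiangular* if $B_c^\top B_c=I$ and $B_+^\top B_-=c_\theta I$ for some $\theta\in(0,\pi/2]$.

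**Network and training.** As in ADR, we study all Clarke gradient-flow trajectories of
$$\mathcal L=\mathbb E\,e^{-Yf(X)},\qquad f(x)=\sum_{j=1}^m v_j\sigma(\langle w_j,x\rangle).$$
The initialization is $w_j(0)=\varepsilon\bar w_j/\sqrt m$ and $v_j(0)=s_j\varepsilon/\sqrt m$, with unit vectors $\bar w_j$ and signs $s_j$. It is *random* if these are independent and uniform. Write $r_j=\|w_j\|$ and $Q=\sum_jr_j^2$, so that $Q(0)=\varepsilon^2$.

The force of class $c$ is described by the convex, positively homogeneous function
$$H_c(w;t)=\mathbb E\big[e^{-Yf(X;t)}\sigma(\langle w,X\rangle)\mathbf 1_{Y=c}\big].$$
Its subgradients are the vectors $\mathbb E[e^{-Yf}\chi X\mathbf 1_{Y=c}]\in S_c$, for measurable gates $\chi\in\partial\sigma(\langle w,X\rangle)$. Trajectories exist for all time, keep $v_j=s_jr_j$ with $r_j>0$, and satisfy
$$\dot w_j\in r_j\big(\partial H_{s_j}(w_j)-\partial H_{-s_j}(w_j)\big)\quad\text{for a.e. }t.\tag{1}$$
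These standard facts are Propositions 1–3 and Theorem A.1 of ADR, whose proofs use only the moment condition. By (1), $P_{U^\perp}w_j$ is constant.

**Balance.** Define
$$\Delta(t)=\min_{c}\ \min_{u\in S_c,\ \|u\|=1}\big(H_c(u;t)-H_{-c}(u;t)\big),\tag{2}$$
and let $\Delta_0$ be its value when $f=0$. For two lines, $\Delta_0>0$ is Assumption 2 of ADR.

**Realignment.** A trajectory *realigns in finite time* if there is $T<\infty$ such that every neuron is of one of two kinds.

- *Aligned:* $P_Uw_j(t)\in N_{s_j}$ for all $t\ge T$, and $\|P_Uw_j(t)\|\to\infty$.
- *Idle:* $P_{s_j}w_j(t)=0$ for all $t\ge T$, $r_j$ is bounded, and $P_Uw_j(t)\to0$.

The idle position $P_{s_j}w_j=0$ is the one that ADR exclude by hypothesis at initialization.

## 3 MAIN RESULTS

| Result | Supports | Scale | Balance | Realignment |
|---|---|---|---|---|
| ADR, Theorem 3.1 | lines | small | required | asymptotic |
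| Theorem 3.1 | any trivially intersecting pair | small | required | early phase only |
| Theorem 3.2 | lines | any | any | finite time |
| Theorem 3.3 | nearly equiangular $k$-planes | any | any | finite time |

**Theorem 3.1 (Early alignment).** *Suppose $\Delta_0>0$, and set*
$$t_0=\frac{\pi}{\Delta_0},\qquad \varepsilon_0^2=e^{-2t_0\mathbb E\|X\|}\min\Big\{1,\frac{\Delta_0}{2\,\mathbb E[\|X\|^2e^{\|X\|}]}\Big\}.$$
*If $\varepsilon<\varepsilon_0$, then along every trajectory, each neuron with $P_{s_j}\bar w_j\ne0$ satisfies $P_Uw_j(t_0)\in N_{s_j}\setminus\{0\}$.*

The two dimensions may differ here, and the law may be empirical or continuous.

For lines, define the sectors
$$\mathcal T_c^\tau=\{w:\langle w,\tau u_c\rangle>0,\ \langle w,\nu_c^\tau\rangle>0\}.$$

**Theorem 3.2 (Two lines).** *Suppose that at some time each of the four sectors $\mathcal T_c^\tau$ contains a neuron of sign $c$. Under random initialization, this holds at time zero, for all $\varepsilon>0$ at once, with probability at least $1-4(\frac78-\frac{\theta}{4\pi})^m$. Then:*

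1. ***(Realignment.)*** *The trajectory realigns in finite time. A neuron of sign $c$ that ever visits $\mathcal T_c^\tau$ is not idle, and its direction tends to $\nu_c^\tau$.*
2. ***(Loss and classifier.)*** *As $t\to\infty$,*
$$\mathcal L(t)\sim\frac{\sum_{c,\tau}1/d_c^\tau}{2s_\theta\,t\log t},\qquad \frac{f(x;t)}{\log t}\to\sum_{c,\tau}\frac{c\,\sigma(\langle\nu_c^\tau,x\rangle)}{s_\theta\,d_c^\tau}.$$

**Remark 1.** Under the hypotheses of ADR's two-line theorem, early alignment places every neuron in a sector. No neuron is then idle, so Theorem 3.2 sharpens their conclusion in their own regime. Finite-time realignment appears in their Proposition 12 only under a hypothesis on residual ratios, which we prove here.

For $k$-planes, put $\Gamma_c=B_c^\top(I-P_{-c})B_c$ and
$$\kappa_c=\frac{k!\operatorname{vol}(\mathbb B^k)\,\pi_c\varphi_c(0)}{\sqrt{\det\Gamma_c}},\qquad \alpha_c=\beta_k\,\frac{\kappa_c^{1/(k+1)}}{\kappa_+^{1/(k+1)}+\kappa_-^{1/(k+1)}},$$
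where $\mathbb B^k$ is the unit ball.

**Theorem 3.3 (Two $k$-planes).** *Fix $k\ge2$, $d\ge2k$, an equiangular pair $B^0$, any priors $\pi_\pm$, and radial densities $\varphi_\pm$. Fix any scale $\varepsilon>0$ and any $\eta>0$. There are $\delta,C>0$ with the following property. For every $B$ with $\|B-B^0\|\le\delta$ and every width $m$, with probability at least $1-Ce^{-m/C}$ over the random initialization, every trajectory satisfies:*

1. ***(Realignment.)*** *It realigns in finite time, with at most $\eta m$ idle neurons.*
2. ***(Loss.)*** *Both $t^{k/(k+1)}\mathcal L(t)$ and $t^{-1/(k+1)}Q(t)$ converge to finite positive limits. The classification error is zero after a finite time.*
3. ***(Classifier.)***
$$\limsup_{t\to\infty}\ \sup_{x\in U,\ \|x\|\le1}\Big|\frac{f(x;t)}{Q(t)}-\alpha_+\operatorname{dist}(x,S_-)+\alpha_-\operatorname{dist}(x,S_+)\Big|\le\eta .$$
4. ***(Both phases.)*** *If the data for $B^0$ satisfy $\Delta_0>0$ and $\varepsilon<\varepsilon_0$, then every neuron also aligns early, and no neuron is idle.*

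**Remark 2.** These conclusions hold at a fixed finite width over an infinite time horizon. One cannot take $\eta=0$ in part 3, because every limit point of $f/Q$ is piecewise linear and the distance functions are not. Perturbing $B^0$ allows unequal principal angles and anisotropic classes.

**What the last stage needs.** Near-equiangularity and radial densities are used only to reach a neighborhood of the distance classifier. From that neighborhood, Proposition C.1 gives realignment and parts 2–3 for arbitrary principal angles and non-radial densities.

**Connections with prior work.** The closest work is ADR. We adapt three of their one-dimensional ideas: invariant cones, rigidity of stationary directions (their Lemma 12), and the tail variational problem (their Lemma 23). They also obtain the order $1/(t\log t)$ for lines, and treat imbalanced classes on the condition that every neuron has entered its cone. Our monotonicity estimates follow Lyu & Li (2020). Using such monotonicity to confine a trajectory near an optimum appears in Lyu et al. (2021). Appendix D discusses other work.

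## 4 PHASE I: EARLY ALIGNMENT IN ANY DIMENSION

For a neuron of sign $s$, let $p=P_sw$ and $q=P_{-s}w$. Convexity of $H_\pm$ gives, wherever the respective vector is nonzero,
$$\frac{d}{dt}\|p\|\ge r\Delta,\qquad \frac{d}{dt}\|q\|\le-r\Delta .\tag{3}$$
These inequalities replace the enumeration of activation regions, which does not extend easily beyond lines. They show that a neuron with $p\neq0$ reaches its normal space once $\int\Delta\,dt$ reaches $\pi/2$, provided $\Delta\ge0$ meanwhile. Small initialization keeps $\Delta$ near $\Delta_0$ for long enough.

Since (3) holds at all times, realignment reduces to showing that $\Delta$ is eventually positive and has infinite integral.

## 5 PHASE II: FITTING, RESTORED BALANCE, AND REALIGNMENT

**Two lines.** The sectors are invariant whatever the residuals are, so four trapped neurons drive the loss to zero. A margin argument then concentrates the normalized weights on the normals. Near that configuration, the residual ratio on each side is pushed into the interval $(c_\theta,1/c_\theta)$. This makes $\Delta$ positive.

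**Two $k$-planes.** The data have no positive margin, and $\mathcal LQ^k$ takes over its role. This quantity decreases up to an integrable error. Its asymptotic minimum is attained only by the distance classifier, and $\Delta>0$ near that classifier.

It remains to reach this neighborhood. In the equiangular case, a rotation-invariant infinite-width flow does so. The main difficulty is to show that limits of finite networks are rotation invariant, since the field has a repelling discontinuity at $p=0$ and the usual uniqueness theory does not apply. We show that perturbations of a neuron are amplified by at most $C/\varrho$, where $\varrho$ measures how far its two initial coordinate vectors are from collinear. The random variable $1/\varrho$ has a tail just light enough for Osgood's uniqueness criterion.

## 6 CONCLUSION AND DISCUSSION

**Early versus final features.** In both models, normal features are selected during fitting whether or not they were selected earlier. For lines, the limiting classifier depends only on the angle and the four innermost samples. In higher dimension, its weights depend on the class densities only through their values at the origin.

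**Limitations.** We do not treat intersecting supports, so ADR's hyperplane theorem is not extended. The constants in Theorem 3.3 come from compactness and are not explicit. For widely different principal angles, we prove early alignment under balance and local realignment, but not the passage between them. Outside the small, balanced regime, we do not exclude idle neurons entirely. We report no experiments.

## REFERENCES

Anonymous. Classifying subspaces with two-layer ReLU networks: Align, depart, and realign. Submission to ICLR 2027, 2026.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.

G. Braun and M. Imaizumi. Neuron block dynamics for XOR classification with zero-margin. *AISTATS*, 2026.

L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

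M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. *ICLR*, 2024.

K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.

Z. Long, P. Yin, and J. Xin. Global convergence and geometric characterization of slow to fast weight evolution in neural network training for classifying linearly non-separable data. arXiv:2002.12563, 2020.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

K. Lyu, Z. Li, R. Wang, and S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.

J. Maass and J. Fontbona. Symmetries in overparametrized neural networks: A mean-field view. arXiv:2405.19995, 2024.

H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

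H. Min, E. Mallada, and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.

N. Tsoy and N. Konstantinov. Simplicity bias of two-layer networks beyond linearly separable data. *ICML*, 2024.

A. S. Xu, C. Yaras, P. Wang, and Q. Qu. Linearly separable features in shallow nonlinear networks: Width scales polynomially with intrinsic data dimension. arXiv:2501.02364, 2025.

## A RESULTS AND PROOFS SHARED BY THE MODELS

Differential relations hold almost everywhere. We often use that an absolutely continuous function has zero derivative almost everywhere on its zero set.

### A.1 Balance forces alignment

**Lemma A.1.** *The inequalities (3) hold. If $\Delta\ge0$ on $[t_1,t_2]$, $\int_{t_1}^{t_2}\Delta\ge\pi/2$ and $p(t_1)\ne0$, then $q(t_2)=0$ and $p(t_2)\ne0$. If $\Delta\ge0$ on $[t_1,\infty)$ and $\int^\infty\Delta=\infty$, the trajectory realigns in finite time, and neurons with $p(t_1)\ne0$ are not idle.*

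*Proof.* Write $\dot w=r(g-g')$ as in (1). Since $H_s$ is sublinear and depends only on $p$, we have $\langle g,p\rangle=H_s(p)$ and $\langle g,y\rangle\le H_s(y)$ for all $y$. The same holds for $g'$, $q$ and $H_{-s}$. Hence
$$\tfrac d{dt}\|p\|\ge r\big(H_s(\hat p)-H_{-s}(\hat p)\big),\qquad \tfrac d{dt}\|q\|\le r\big(H_s(\hat q)-H_{-s}(\hat q)\big),$$
which gives (3).

While $\Delta\ge0$, a nonzero $p$ stays nonzero and a zero $q$ stays zero. When both are nonzero, $\omega=\arctan(\|q\|/\|p\|)<\pi/2$ satisfies
$$\dot\omega\le-\Delta\,\frac{r(\|p\|+\|q\|)}{\|p\|^2+\|q\|^2}\le-\Delta .$$
This proves the second claim.

For the third, suppose $p\ne0$ at some time in $[t_1,\infty)$. Then $q$ eventually vanishes, and $\frac d{dt}\|p\|\ge\Delta\|p\|$ gives divergence. Otherwise $p\equiv0$ there. In that case $\dot r=-H_{-s}(w)\le0$ and $\frac d{dt}\|q\|\le-\Delta\|q\|$, so the neuron is idle. □

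*Proof of Theorem 3.1.* Put $G=\mathbb E[Yfe^{-Yf}]$. By (1), $\dot r=H_s(w)-H_{-s}(w)$, so $\dot Q=2G$. Since $ze^{-z}\le z$ and $|f(x)|\le Q\|x\|$, we get $\dot Q\le2Q\,\mathbb E\|X\|$. By the choice of $\varepsilon_0$, on $[0,t_0]$ we have $Q\le1$ and
$$|\Delta-\Delta_0|\le\mathbb E\big[\|X\|(e^{Q\|X\|}-1)\big]\le Q\,\mathbb E[\|X\|^2e^{\|X\|}]\le\Delta_0/2 .$$
Apply Lemma A.1. □

### A.2 Dissipation

An *ensemble* is a probability measure $\Pi$ on pairs $(s,w(\cdot))$ whose paths satisfy (1) for the output $f=\int s\,r\,\sigma(\langle w,\cdot\rangle)\,d\Pi$. We require $r=\|w\|$ to be bounded above and away from zero, uniformly over paths, on bounded time intervals. Put $Q=\int r^2d\Pi$. A finite network is the ensemble with mass $1/m$ on each $(s_j,\sqrt m\,w_j)$.

**Lemma A.2.** *Every ensemble satisfies $\dot Q=2G$ and $-\dot{\mathcal L}=\int(\dot r^2+\|\dot w\|^2)\,d\Pi$. Where $G>0$, put $\lambda=G/Q$ and $D=\int\|\dot w-\lambda w\|^2d\Pi/(\lambda^2Q)$. Then*
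$$-\frac{d\log\mathcal L}{d\log Q}\ge\frac G{\mathcal L}\Big(1+\frac D2\Big).\tag{4}$$

*Proof.* The first identity follows as above. For fixed $x$, we have $\frac d{dt}\sigma(\langle w,x\rangle)=\chi\langle\dot w,x\rangle$ almost everywhere, for every admissible gate $\chi$. By Fubini's theorem,
$$-\dot{\mathcal L}=\int\big(\dot r\,(H_s-H_{-s})(w)+r\langle g-g',\dot w\rangle\big)d\Pi=\int(\dot r^2+\|\dot w\|^2)\,d\Pi .$$
Since $\int\langle w,\dot w\rangle=\int r\dot r=\lambda Q$, we have $\int\|\dot w\|^2=\lambda^2Q(1+D)$ and $\int\dot r^2\ge\lambda^2Q$. Divide by $\mathcal L\frac d{dt}\log Q=2\lambda\mathcal L$. □

### A.3 Stationary directions

Let $B$ be equiangular; for lines take $B_c=u_c$. In this setting we use the coordinates
$$p=B_s^\top w,\qquad q=B_{-s}^\top w,\qquad h=p-c_\theta q .$$
Given sublinear functions $\tilde H_\pm$, call a pair $(s,z)$ *stationary* if $\|z\|=1$ and $z\in\partial\tilde H_s(z)-\partial\tilde H_{-s}(z)$. The next lemma extends Lemma 12 of ADR by dropping cone membership.

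**Lemma A.3.** *Assume one of the following, with nonnegative coefficients.*

*(a) $\tilde H_c(w)=R_c\|B_c^\top w\|$, and stationary pairs of both signs exist.*

*(b) $k=1$, $\tilde H_c(w)=\sum_\tau R_c^\tau\sigma(\tau\langle u_c,w\rangle)$, and for each $(c,\tau)$ some stationary $(c,z)$ has $\tau\langle u_c,z\rangle>0$.*

*Then every coefficient equals $1/s_\theta$, and every stationary $(s,z)$ has $z\in N_s$.*

*Proof.* Write the stationarity relation as $z=B_s\gamma-B_{-s}\gamma'$. Then $q=c_\theta\gamma-\gamma'$ and $1=\langle p,\gamma\rangle-\langle q,\gamma'\rangle$. Since $\langle q,\gamma'\rangle\ge0$, we have $p\ne0$ and $\gamma=R\hat p$, where $R>0$ is the coefficient of class $s$. Let $R'$ be the coefficient of the other class. In case (b), both are taken on the side $\tau=\operatorname{sign}p$.

If $q=0$, then $z\in N_s$, $\gamma'=c_\theta\gamma$ and $R=1/s_\theta$.

If $q\ne0$, then $\gamma'$ is a nonnegative multiple of $q$. So $c_\theta\gamma=q+\gamma'$ forces $\hat q=\hat p$, and
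$$R'<c_\theta R,\qquad 1=(R-c_\theta R')^2+s_\theta^2R'^2 .$$
A stationary pair of the opposite sign (on the same side) cannot also have $q\neq0$, as that would require $R<c_\theta R'$. Hence $R'=1/s_\theta$. Then $R=c_\theta R'$, contradicting $R'<c_\theta R$. □

## B PROOFS FOR TWO LINES

Index the rays by $i=(c,\tau)$. Let $\mu_i=cf(\tau u_c)$ be the score of ray $i$ and $\Lambda_i$ its contribution to $\mathcal L$. Put
$$R_i=\mathbb E\big[\|X\|e^{-\mu_i\|X\|}\mathbf 1_{X\in\mathbb R_+\tau u_c}\big]\asymp\Lambda_i .$$
Equation (1) becomes
$$\dot p=r(\gamma-c_\theta\gamma'),\quad \dot q=r(c_\theta\gamma-\gamma'),\quad \dot h=s_\theta^2r\gamma,\quad \dot r=p\gamma-q\gamma'.\tag{5}$$
Here $\gamma=\tau R_s^\tau$ when $\tau p>0$, and $\gamma'=\tau R_{-s}^\tau$ when $\tau q>0$. Also $\Delta=\min_{c,\tau}(R_c^\tau-c_\theta R_{-c}^\tau)$.

*Proof of Theorem 3.2.* **Step 1: the sectors are invariant.** The sector $\mathcal T_s^\tau$ is $\{\tau p>0,\tau h>0\}$. Take $\tau=+$. In the sector, $\dot h>0$. If $p<h$, then $q<0$, so $\gamma'<0$ and $\dot p>0$. Thus $\min(p,h)$ increases. The neuron stays in the sector, with $r$ bounded below.

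Each sector has opening $\pi/2+\theta$ in $U$. A random neuron therefore has sign $c$ and lies in $\mathcal T_c^\tau$ with probability $\frac18+\frac\theta{4\pi}$. A union bound gives the stated probability.

For the four trapped neurons, $\|\dot w\|\ge|\dot h|/s_\theta=s_\theta rR_i$. Lemma A.2 gives $-\dot{\mathcal L}\ge\mathcal L^2/C$. Hence $\mathcal L\to0$, and all $\mu_i$ and $Q$ tend to infinity.

**Step 2: the normalized weights approach the normals.** Let $b=\log(\pi_{\min}/\mathcal L)$, where $\pi_{\min}$ is the least atom mass. Every sample has margin at least $b$. Thus $G\ge b\mathcal L$ and $0<b\le CQ$ at late times, and (4) gives $d\log b/d\log Q\ge1+D/2$. It follows that $b/Q$ increases to a finite positive limit and that
$$\int^\infty D\,d\log Q<\infty .\tag{6}$$
Also $R_i\le C\mathcal L\le C\lambda$, so each $w_j/\sqrt Q$ is Lipschitz as a function of $\log Q$.

Take times $t_n\to\infty$ at which (1) holds and $D\to0$. Pass to a subsequence on which all $w_j/\sqrt Q$ and $R_i/\lambda$ converge. Each nonzero limiting weight gives a stationary pair for the limiting coefficients. Since $\mu_i/Q$ is bounded below by a positive constant, hypothesis (b) of Lemma A.3 holds. So $R_i/\lambda\to1/s_\theta$, and the limiting weights are normal. The four residuals are then comparable. As $\log R_i=-d_i\mu_i+O(1)$, we get $d_i\mu_i=b+O(1)$ along the subsequence.

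By (6), every sequence of times tending to infinity is within $o(1)$, in $\log Q$, of a sequence with $D\to0$. Let $Q_i$ be the sum of $r_j^2$ over neurons with $s_j=c$ and $\tau p_j>0$. We conclude that, as $t\to\infty$,
$$\operatorname{dist}(w_j,N_{s_j})=o(\sqrt Q),\qquad s_\theta d_iQ_i\sim b\asymp Q .\tag{7}$$
The same subsequence argument shows that $\min_iR_i\ge\lambda/2$ whenever $t$ is large and $D$ is below a fixed positive threshold. The other late times have finite measure in $\log Q$, by (6). Since $d\log Q=2\lambda\,dt$,
$$\int^\infty\min_iR_i\,dt=\infty .\tag{8}$$

**Step 3: eventually $pq\ge0$ for every neuron.** If $pq<0$ at some time, the neuron is then in the sector with $\tau=\operatorname{sign}p$, and it stays there. While $\tau q<0$, (5) gives $\tau\dot q\ge r\min_iR_i$. By (8), $\tau q$ reaches zero in finite time, and it cannot become negative again.

**Step 4: balance is restored.** Fix a side, say $\tau=+$, and omit it from the notation. Only neurons with $p>0$ or $q>0$ contribute to $\dot\mu_\pm$. By Step 3 and (5), these have
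$$(\gamma,\gamma')=\begin{cases}(R_s,\ R_{-s}),&p,q>0,\\ (R_s,\ c_\theta R_s),&q=0,\\ (c_\theta R_{-s},\ R_{-s}),&p=0.\end{cases}$$
By (7), $q=o(\sqrt Q)$ and $p^2=s_\theta^2r^2+o(Q)$. In particular, neurons with $p=0$ have $r^2=o(Q)$. Up to errors $o(Q(R_++R_-))$,
$$\tfrac d{dt}(rp)=r^2\big(2s_\theta^2\gamma+c_\theta(c_\theta\gamma-\gamma')\big),\qquad \tfrac d{dt}(rq)=r^2(c_\theta\gamma-\gamma').$$
Let $Q_c'\le Q_c$ be the sum of $r^2$ over neurons of sign $c$ with $p,q>0$. Summing gives, up to the same error,
$$\dot\mu_c=2s_\theta^2Q_cR_c+c_\theta Q_c'(c_\theta R_c-R_{-c})-Q'_{-c}(c_\theta R_{-c}-R_c).$$

Put $\rho=R_-/R_+$, and suppose $\rho\le c_\theta+\eta<1$. Then $c_\theta R_+-R_-\ge-\eta R_+$ and $c_\theta R_--R_+\le0$. Therefore
$$\dot\mu_+\ge2s_\theta^2Q_+R_+-(\eta+o(1))QR_+,\qquad \dot\mu_-\le2s_\theta^2Q_-R_-+(\eta+o(1))QR_+ .$$
We have $\frac d{dt}\log R_c=-(d_c+o(1))\dot\mu_c$. Together with (7), this yields
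$$\tfrac d{dt}\log\rho\ge R_+\big(2s_\theta(1-c_\theta-\eta)b-C\eta Q-o(Q)\big)\ge R_+$$
for a small fixed $\eta>0$ and all late times at which $\rho\le c_\theta+\eta$. By (8), $\rho$ reaches $c_\theta+\eta$, and it cannot fall below that level afterwards.

The same argument applies to $1/\rho$ and to the other side. Thus eventually $\Delta\ge\eta\min_iR_i$. Lemma A.1 and (8) give realignment in finite time. A trapped neuron keeps $\tau p>0$, so it is not idle and its direction tends to $\nu_s^\tau$.

**Step 5: asymptotics.** An aligned neuron on ray $i$ has $|p|/r\to s_\theta$, so
$$\tfrac d{dt}(r|p|)=R_i(p^2+s_\theta^2r^2)\sim2s_\theta R_i\,r|p| .$$
Idle neurons contribute $O(1)$ to $\mu_i$ and $O(R_i)$ to $\dot\mu_i$. Hence $\dot\mu_i\sim2s_\theta R_i\mu_i$. Using $\dot\Lambda_i=-R_i\dot\mu_i$, $R_i\sim d_i\Lambda_i$ and $d_i\mu_i\sim\log(1/\Lambda_i)$, we obtain
$$\tfrac d{dt}\Lambda_i^{-1}\sim2s_\theta d_i\log\Lambda_i^{-1}.$$
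Integration gives $\Lambda_i^{-1}\sim2s_\theta d_i\,t\log t$. Then $Q_i\sim\log t/(s_\theta d_i)$ by (7), and both formulas follow. □

## C PROOFS FOR TWO $k$-PLANES

### C.1 A trapping neighborhood for arbitrary principal angles

Let $E_c=B_c\Gamma_c^{-1/2}$. The map $(I-P_{-c})E_c$ is an isometry from $\mathbb R^k$ onto $N_c$, so $\operatorname{dist}(E_cv,S_{-c})=\|v\|$. Define
$$F_c(\xi)=\frac{c\,f(E_c\xi)}{Q}\quad(\xi\in\mathbb S^{k-1}),\qquad \mathcal E=\max_c\|F_c-\alpha_c\|_\infty .$$

**Proposition C.1.** *Consider any instance of the $k$-plane model and any $\eta>0$. There are $\delta_1>0$ and $Q_1<\infty$, independent of the width and locally uniform in $B$, with the following property. If $Q(t_1)\ge Q_1$ and $\mathcal E(t_1)\le\delta_1$, then the trajectory realigns in finite time and satisfies parts 2–3 of Theorem 3.3. Neurons with $P_{s_j}w_j(t_1)\ne0$ are not idle.*

*Proof.* Fix $0<\eta_1\le\min(\eta,\alpha_+,\alpha_-)/2$, to be reduced below.

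**The distance classifier is the strict optimum.** Decompose $P_Uw=w^++w^-$ with $w^c\in N_c$. Then $\|E_c^\top w\|=\|w^c\|$. By the triangle inequality,
$$\operatorname{av}F_++\operatorname{av}F_-=\frac{\beta_k}Q\sum_js_jr_j\big(\|w_j^+\|-\|w_j^-\|\big)\le\beta_k .\tag{9}$$
For positive $F_\pm$, put $\Psi=\sum_c\kappa_c\operatorname{av}(F_c^{-k})$. Apply Jensen's inequality and then minimize over the two averages subject to (9). This shows that the minimum $\Psi_*$ is attained only at $F_c\equiv\alpha_c$.

The functions $F_c$ are $\|E_c\|$-Lipschitz. By the Arzelà–Ascoli theorem, there is $\gamma_1>0$, locally uniform in $B$, such that
$$\mathcal E=\eta_1\quad\Longrightarrow\quad\Psi\ge(1+\gamma_1)\Psi_* .\tag{10}$$

**Expansions.** On class $c$, write $X=E_cV$ with $V=\Gamma_c^{1/2}Z_c$. The density of $V$ at $v$ differs from its value at zero by $O(\|v\|)$. While $\mathcal E\le\eta_1$, integration in polar coordinates gives
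$$\mathcal L=Q^{-k}\big(\Psi+O(Q^{-1})\big),\qquad G=kQ^{-k}\big(\Psi+O(Q^{-1})\big),$$
and
$$\begin{aligned}Q^{k+1}H_c(w)&=k\kappa_c\operatorname{av}\big[F_c^{-k-1}\sigma(\langle w,E_c\xi\rangle)\big]+O(\|w\|/Q)\\&=A\|w^c\|+O\big((\eta_1+Q^{-1})\|w\|\big).\end{aligned}$$
The constant $A=k\beta_k\kappa_c\alpha_c^{-k-1}$ does not depend on $c$.

A unit vector $u\in S_c$ is orthogonal to $u^{-c}$, so $\|u^c\|^2=1+\|u^{-c}\|^2$. Thus $\|u^c\|-\|u^{-c}\|$ is bounded below by a positive constant. For $\eta_1$ small and $Q$ large, it follows that
$$\Delta\ge Q^{-k-1}/C .\tag{11}$$

**Confinement.** While $\mathcal E\le\eta_1$ and $Q\ge Q_1$, we have $G>0$, so $Q$ increases. By (4), $d\log(\mathcal LQ^k)/d\log Q\le C/Q$. Hence $\log(\mathcal LQ^k)+C/Q$ is nonincreasing, and
$$\Psi(t)\le\Psi_*\big(1+O(\delta_1+Q_1^{-1})\big).$$
For $\delta_1$ small and $Q_1$ large, (10) prevents $\mathcal E$ from ever reaching $\eta_1$.

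**Consequences.** Both $F_c$ stay positive, so the classification error is zero. The product $\mathcal LQ^k$ converges to some $\Psi_\infty>0$, and $\dot Q=2G\sim2k\Psi_\infty Q^{-k}$. This proves part 2. By (11), $\Delta>0$ on $[t_1,\infty)$ and $\int^\infty\Delta=\infty$, so Lemma A.1 applies.

For part 3, let $f_c$ be the sum of $r_j\sigma(\langle w_j,\cdot\rangle)$ over aligned neurons of sign $c$. At late times, $f=f_+-f_-+O(1)$ on bounded sets, and $f_{-c}$ vanishes on $S_c$. Any $x\in U$ is congruent modulo $S_{-c}$ to some $E_cv$ with $\|v\|=\operatorname{dist}(x,S_{-c})$. For $\|x\|\le1$,
$$f_c(x)=f_c(E_cv)=cf(E_cv)+O(1).$$
Therefore $|f_c(x)/Q-\alpha_c\operatorname{dist}(x,S_{-c})|\le\eta_1+o(1)$, uniformly in $x$. Adding the two bounds proves part 3. □

### C.2 One neuron in an isotropic field

Let $B$ be equiangular, and use the coordinates of Section A.3. Fix positive continuous functions $R,R'$ on $[0,T]$. Consider bounded paths satisfying
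$$\dot w=r\big(RB_s\zeta_p-R'B_{-s}\zeta_q\big)+e,\qquad \zeta_p\in\partial\|\cdot\|(p),\quad\zeta_q\in\partial\|\cdot\|(q),\tag{12}$$
where $e(t)$ is an error term. The *smoothed equation* is (12) with $e=0$ and $\zeta_q=q/\sqrt{\|q\|^2+\iota^2}$, for some $\iota>0$.

Let $\varrho=\operatorname{dist}(p(0),\operatorname{span}q(0))$, and assume $\varrho>0$. Let $\ell$ be the unit vector along the component of $p(0)$ orthogonal to $q(0)$. A subscript $\ell$ denotes the inner product with $\ell$. Put $y=q-c_\theta p$, and for $0\le a\le\varrho/4$ define the convex set
$$\mathcal K(a)=\{w:\ h_\ell\ge\varrho-a,\ \ q_\ell\ge-a,\ \ y_\ell\le a\}.$$
Then $w(0)\in\mathcal K(0)$. Since $p=h+c_\theta q$ and $s_\theta^2p=h+c_\theta y$, on $\mathcal K:=\mathcal K(\varrho/4)$ we have
$$\varrho/2\le\tfrac23h_\ell\le p_\ell\le2h_\ell/s_\theta^2 .\tag{13}$$

**Lemma C.2 (Cone invariance).** *If $w(u)\in\mathcal K(a)$ and $a'=a+\int_u^t\|e\|\le\varrho/4$, then $w(t)\in\mathcal K(a')$. If $e=0$, then $\dot h_\ell\ge s_\theta^2R\varrho/2$ in $\mathcal K$. Both claims also hold for the smoothed equation.*

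*Proof.* While $p_\ell>0$, the following hold up to errors of norm at most $\|e\|$:
$$\dot h=s_\theta^2rR\hat p,\qquad \dot q=r(c_\theta R\hat p-R'\zeta_q),\qquad \dot y=-s_\theta^2rR'\zeta_q .$$
When $q_\ell\ne0$, the number $(\zeta_q)_\ell$ has the sign of $q_\ell$. Moreover, $y_\ell>0$ implies $q_\ell>0$. So each of $-h_\ell$, $\sigma(-q_\ell)$ and $\sigma(y_\ell)$ has derivative at most $\|e\|$. By (13), the condition $p_\ell>0$ cannot fail before time $t$. The bound on $\dot h_\ell$ follows from $r\ge\|p\|$ and (13). □

**Lemma C.3 (Amplification).** *Let $\Phi_{u,t}$ be the flow of the smoothed equation, for $0\le u\le t\le T$. On $\mathcal K\cap\{\|w\|\le M\}$ it is $(C/\varrho)$-Lipschitz. The constant $C$ depends only on $M$, $T$, $\theta$ and the upper and lower bounds of $R,R'$.*

*Proof.* The field is smooth near $\mathcal K$ and has linear growth. By convexity, it suffices to bound the linearized flow. Put
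$$\mathsf a=\frac{rR}{\|p\|},\qquad \mathsf b=\frac{rR'}{\sqrt{\|q\|^2+\iota^2}},\qquad \mathsf c=\frac{\|q\|^2}{\|q\|^2+\iota^2}\in[0,1).$$
The trajectory itself obeys a linear system with scalar coefficients:
$$\dot h=s_\theta^2\mathsf a\,p,\qquad \dot q=c_\theta\mathsf a\,p-\mathsf b\,q,\qquad \dot p=\mathsf b\,h+(\mathsf a-\mathsf b)p .\tag{14}$$
A variation $\delta w$ has constant component in $U^\perp$. With $\delta p=\delta h+c_\theta\delta q$, it satisfies
$$\begin{aligned}\delta\dot h&=s_\theta^2\mathsf a(I-\hat p\hat p^\top)\delta p+O(\|\delta w\|),\\ \delta\dot q&=c_\theta\mathsf a(I-\hat p\hat p^\top)\delta p-\mathsf b(I-\mathsf c\,\hat q\hat q^\top)\delta q+O(\|\delta w\|).\end{aligned}\tag{15}$$
The $O(\cdot)$ terms come from varying $r$. We split (15) into a *main system* and a perturbation whose operator norm has time integral at most $C$. Assume first that $c_\theta>0$.

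**The directions turn by a bounded amount.** By (14), $p$ and $q$ remain in their initial span. If they are linearly dependent, $\hat p$ is constant and $\mathsf c\,\hat q\hat q^\top=\mathsf c\,\hat p\hat p^\top$.

Otherwise they stay independent in a fixed plane, at an angle $\vartheta\in(0,\pi)$. By (14), each rotates monotonically in that plane. The vector $p$ stays in the half-plane $p_\ell>0$, so it turns by at most $\pi$. Hence $q$ turns by at most $2\pi$. The angular speed of $q$ is $c_\theta rR\sin\vartheta/\|q\|$, and therefore
$$\int\mathsf b\,\mathsf c\,\|\hat q\hat q^\top-\hat p\hat p^\top\|\,dt\le\int\frac{rR'\sin\vartheta}{\|q\|}\,dt\le\frac{2\pi}{c_\theta}\sup\frac{R'}R .$$
We may thus replace $\hat q\hat q^\top$ by $\hat p\hat p^\top$, pass to the orthonormal frame that rotates with $\hat p$, and drop the $O(\cdot)$ terms. Each change is a perturbation with integral at most $C$. What remains is the main system.

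**The main system.** Along $\hat p$, the coordinate of $\delta h$ is constant, and that of $\delta q$ decays at rate $\mathsf b(1-\mathsf c)$. Each coordinate orthogonal to $\hat p$ solves the scalar version of (14). In the variables $(\delta h,\delta p)$, this system has nonnegative off-diagonal coefficients and the positive solution $(h_\ell,p_\ell)$. By comparison, $\max(|\delta h|/h_\ell,|\delta p|/p_\ell)$ is nonincreasing. By (13) and the monotonicity of $h_\ell$, the main propagator from $t_1$ to $t_2$ has norm at most $Ch_\ell(t_2)/h_\ell(t_1)$.

If $c_\theta=0$, take (15) without its $O(\cdot)$ terms as the main system. Then $h=p$, and both $\|\delta h\|/h_\ell$ and $\|\delta q\|$ are nonincreasing. The same propagator bound holds.

**Adding the perturbation.** Apply Duhamel's formula, and then Gronwall's inequality to $\|\delta w\|/h_\ell$. This gives
$$\|\delta w(t)\|\le C\,\frac{h_\ell(t)}{h_\ell(u)}\|\delta w(u)\|\le\frac C\varrho\|\delta w(u)\| .\qquad\square$$

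**Lemma C.4 (Stability).** *Let $w,w'$ solve (12) from the same point, with errors $e,e'$ and norms at most $M$. Then*
$$\|w(t)-w'(t)\|\le C\min\Big\{1,\ \frac1\varrho\int_0^t(\|e\|+\|e'\|)\Big\},$$
*with $C$ depending on the same quantities as in Lemma C.3.*

*Proof.* We may assume that the integral is at most $\varrho/4$, so both paths stay in $\mathcal K$. Partition $[0,t]$ into $J$ intervals $[u_i,u_{i+1}]$ of length at most $\varrho$. On each, compare $w$ with $\tilde w=\Phi_{u_i,\cdot}\,w(u_i)$, which also stays in $\mathcal K$.

The map $p\mapsto\hat p$ is $(4/\varrho)$-Lipschitz there. The norm and its smoothing are convex and differ by at most $\iota$, so $\langle q-\tilde q,\zeta_q-\tilde\zeta_q\rangle\ge-\iota$. Thus $z=\|w-\tilde w\|$ satisfies
$$\tfrac12\tfrac d{dt}z^2\le(C/\varrho)(z^2+\iota)+\|e\|z .$$
Gronwall's inequality for $\sqrt{z^2+\iota}$ gives $z(u_{i+1})\le C\big(\sqrt\iota+\int_{u_i}^{u_{i+1}}\|e\|\big)$.

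Transport each of these discrepancies to time $t$ by Lemma C.3, with $M$ enlarged by a constant factor. Summing gives
$$\|w(t)-\Phi_{0,t}w(0)\|\le\frac C\varrho\Big(J\sqrt\iota+\int_0^t\|e\|\Big).$$
The same bound holds for $w'$. Let $\iota\to0$. □

### C.3 Infinite-width limits are isotropic

Fix the data of Theorem 3.3. Let $\Pi_0$ be the uniform law on $\{\pm\}\times\mathbb S^{d-1}$. Consider any sequence of finite-network trajectories with $B^n\to B^0$ whose empirical laws of $(s_j,\bar w_j)$ converge weakly to $\Pi_0$. We write $B_c$ for $B_c^0$ in Sections C.3 and C.4.

**Lemma C.5.** *A subsequence of the associated ensembles converges weakly to an ensemble $\Pi$ for $B^0$, with $f$ and $Q$ converging locally uniformly. Every locally uniform limit of rescaled neuron paths solves (1) for the limiting $H_\pm$. Moreover, there are continuous functions $\mu_c(t)$ such that*
$$cf(B_cz;t)=\mu_c\|z\|,\qquad H_c(w;t)=R_c\|B_c^\top w\|,\qquad R_c=\beta_k\pi_c\,\mathbb E\big[\|Z_c\|e^{-\mu_c\|Z_c\|}\big].\tag{16}$$

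*Proof.* **Compactness.** Since $ze^{-z}\le1/2$, we have $Q(t)\le\varepsilon^2+t$. On bounded time intervals this gives $\|\dot w\|\le Cr$. The rescaled paths start on the sphere of radius $\varepsilon$. They therefore lie in a compact set for locally uniform convergence, with norms locally bounded away from zero.

Pass to a weakly convergent subsequence. Then $f$, $Q$ and $H_c$ converge locally uniformly. If paths $w^n$ converge to $w$, take weak-$*$ limits in time of the subgradients $g^n$ in
$$H^n_c(x)\ge H_c^n(w^n)+\langle g^n,x-w^n\rangle,$$
for $x$ in a countable dense set. This shows that $w$ solves (1). Every path in the support of $\Pi$ is such a limit.

**Isotropy.** Work on $[0,T]$. Define $\mu_c=\operatorname{av}\,cf(B_c\xi)$, define $R_c$ by the last formula in (16), and put
$$\Omega(t)=\max_c\sup_\xi|cf(B_c\xi;t)-\mu_c(t)|,\qquad \mathcal I(t)=\int_0^t\Omega .$$
In a subgradient of $H_c$, keep the gate and replace $e^{-Yf}$ by $e^{-\mu_c\|X\|}$. This changes the vector by at most $C\Omega$ and produces a subgradient of $R_c\|B_c^\top w\|$. So every path solves (12) with $(R,R')=(R_s,R_{-s})$ and $\|e\|\le C\Omega$.

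For $O\in O(k)$, define $\tilde O$ by $\tilde OB_c=B_cO$ for both $c$, and as the identity on $U^\perp$. Equiangularity makes $\tilde O$ orthogonal. It preserves the initial law, equation (12), and the norm of the error. We can therefore couple $(s,w)\sim\Pi$ with $(s,w')\sim\tilde O_\#\Pi$ so that $w(0)=w'(0)$. The output of $\tilde O_\#\Pi$ is $f\circ\tilde O^{-1}$. By Lemma C.4,
$$|f(B_c\xi;t)-f(B_cO^{-1}\xi;t)|\le C\,\mathbb E\|w(t)-w'(t)\|\le C\,\mathbb E\min\{1,\mathcal I(t)/\varrho\}.$$

The pair $(h/s_\theta,q)$ gives orthonormal coordinates on $U$, and $\varrho=\operatorname{dist}(h(0),\operatorname{span}q(0))$. By rotation invariance in $h$, the variable $\varrho/(s_\theta\varepsilon)$ has the law of the norm of $k-1\ge1$ coordinates of a uniform point of $\mathbb S^{d-1}$. One such coordinate has bounded density, since $d\ge4$. Hence $\mathbb P(\varrho\le a)\le Ca$.

Integrating this tail bound and taking the supremum over $O$, $\xi$ and $c$ gives
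$$\dot{\mathcal I}=\Omega\le C\,\mathcal I\log(2+1/\mathcal I),\qquad \mathcal I(0)=0 .$$
Since $\int_{0^+}da/(a\log(2+1/a))=\infty$, Osgood's criterion gives $\mathcal I\equiv0$. This proves (16). □

### C.4 The isotropic flow reaches the distance classifier

**Lemma C.6.** *For the ensemble of Lemma C.5, $Q\to\infty$ and $\liminf_{t\to\infty}\mathcal E(t)=0$.*

*Proof.* **Fitting.** Almost every path has $\varrho>0$ and solves (12) with $e=0$. Lemmas C.2 and A.2 give $-\dot{\mathcal L}\ge(R_+^2+R_-^2)/C$, with $C$ independent of time.

If $\mathcal L$ stayed above a positive constant, then at each time one of the scores $\mu_c$ would be below a fixed constant. Its residual $R_c$ would be bounded below, and $\mathcal L$ would eventually become negative. So $\mathcal L\to0$ and $Q\ge\mu_c\to\infty$.

**Both scores have the order of $Q$.** Let $\mathcal L_c$ and $G_c$ be the contributions of class $c$ to $\mathcal L$ and $G$. Here $E_c=B_c/s_\theta$, so $F_c=\mu_c/(s_\theta Q)$ is constant on the sphere. Polar integration gives
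$$\mathcal L_c=\kappa_c(QF_c)^{-k}\big(1+O(\mu_c^{-1})\big),\quad G_c=k\mathcal L_c\big(1+O(\mu_c^{-1})\big),\quad R_c=\beta_kG_c/\mu_c .\tag{17}$$
Thus $G/\mathcal L=k+O(\mathcal L^{1/k})$. A first use of (4) gives $\mathcal L\le CQ^{-k/2}$. A second gives, at late times,
$$\frac{d\log(\mathcal LQ^k)}{d\log Q}\le CQ^{-1/2}-\frac k4D .$$
The product $\mathcal LQ^k$ is bounded away from zero, because $\mu_c\le Q$. It follows that $\mathcal LQ^k\asymp1$ and $\int^\infty D\,d\log Q<\infty$. By (17), $\mu_c\asymp Q$ and $R_c\asymp\lambda$.

**Identifying a limit.** Choose $t_n\to\infty$ with $D(t_n)\to0$ at which (1) holds for almost every path. Pass to a subsequence on which $R_c/\lambda$ converges, as does the law of $(s,\hat w)$ under $r^2\Pi/Q$. Under these measures, $\dot w/(\lambda r)-\hat w\to0$ in $L^2$. Subdifferentials have closed graphs, so the limit law is concentrated on stationary pairs. It charges both signs, since both $\mu_c/Q$ are bounded away from zero.

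By Lemma A.3(a), $R_+/R_-\to1$, and the limit law is carried by pairs with $\hat w\in N_s$. The second fact gives equality in (9) in the limit, so $F_++F_-\to\beta_k$. The first, with (17), gives
$$\frac{\kappa_+F_+^{-k-1}}{\kappa_-F_-^{-k-1}}\to1 .$$
Together these imply $F_c(t_n)\to\alpha_c$. □

### C.5 Transfer to finite width

*Proof of Theorem 3.3.* We claim that some $\delta>0$ has the following deterministic property. All four conclusions hold whenever

- $\|B-B^0\|\le\delta$,
- the empirical law of $(s_j,\bar w_j)$ is within $\delta$ of $\Pi_0$ in the bounded-Lipschitz metric, and
- $P_{s_j}\bar w_j\ne0$ for all $j$.

Suppose not, and take counterexample trajectories with $\delta\to0$. Extract a limit ensemble by Lemma C.5. Let $\delta_1,Q_1$ be given by Proposition C.1 for a neighborhood of $B^0$. By Lemma C.6, there is an arbitrarily large time $T$ at which the limit has $Q>Q_1$ and $\mathcal E<\delta_1$. The same holds at time $T$ for all late members of the sequence. They therefore realign in finite time and satisfy parts 2–3.

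By Lemma C.2, $\Pi$-almost every path has $P_sw(T)\ne0$. By weak convergence, the fraction of neurons with $P_{s_j}w_j(T)=0$ tends to zero. Only these can be idle, so part 1 holds for late members.

Under the hypotheses of part 4, take $T>t_0$. The quantities $\Delta_0$, $t_0$ and $\varepsilon_0$ are continuous in $B$, so Theorem 3.1 applies to late members. At the alignment time, every rescaled neuron has $P_{-s}w=0$. By (3), it also has $\|P_sw\|\ge\int_0^{t_0}r\Delta\ge1/C$.

Suppose infinitely many members had a neuron with $P_sw(T)=0$. A limit of these paths would solve (12) with $e=0$, $q(t_0)=0$, $p(t_0)\ne0$ and $p(T)=0$. This contradicts Lemma C.2 started at $t_0$, where $\varrho=\|p(t_0)\|$. So part 4 also holds for late members. They are not counterexamples, which proves the claim.

Finally, $P_{s_j}\bar w_j\ne0$ holds almost surely. The bounded-Lipschitz unit ball on $\{\pm\}\times\mathbb S^{d-1}$ has a finite $\delta/4$-net in the uniform norm. Hoeffding's inequality and a union bound over this net show that the empirical law is within $\delta$ of $\Pi_0$ with probability at least $1-Ce^{-m/C}$. □

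## D EXTENDED RELATED WORK

**Orthogonal geometries.** Long et al. (2020) prove convergence for classes on orthogonal subspaces, with the hinge loss, a fixed output layer and a bounded-weights assumption. Orthogonality decouples the classes there, so no balance question arises. Glasgow (2024) and Tsoy & Konstantinov (2024) analyze XOR data from small initialization, and Braun & Imaizumi (2026) treat a zero-margin Gaussian version up to a finite stopping time. Xu et al. (2025) show that random nonlinear features make unions of subspaces linearly separable, which does not determine the features that training selects.

**Wide networks and symmetry.** Chizat & Bach (2020) identify the implicit bias of infinitely wide networks, assuming that the normalized dynamics converge. Hajjar & Chizat (2022) and Maass & Fontbona (2024) show that mean-field flows inherit symmetries of the data when the flow is unique. The reduction by symmetry in Appendix C follows that idea. Lemmas C.3–C.5 supply the stability it requires for data supported on subspaces.
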